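# Randomized Consensus with Bidirectional Repulsive Links: $n$ Linear Tests and Maximum Damage within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gossip consensus on a connected network of $n$ nodes with symmetric selection probabilities, constant gains, and bidirectional links that either attract or repel. The damage done by a set of repulsive links is $\alpha/(\alpha+\beta_\star)$, where $\alpha$ is the attractive gain and $\beta_\star$ is the repulsive gain at which convergence in expectation is lost. We prove that every such network has $n$ measures on its links, fixed in advance, such that the largest of the $n$ masses of any repulsive set determines its damage within a factor $2\ln n$. With $2+\varepsilon$ in place of $2$, the measures are computable in deterministic polynomial time. This gives a $(2+\varepsilon)\ln n$ approximation for the most damaging choice of $k$ repulsive links, a form of a problem raised by Shi, Proutiere, Johansson and Johansson. The logarithm is nearly optimal for linear tests: any $N\ge n$ of them lose a factor $\Omega(\log n/\log\log N)$ on some network. Maximizing the damage is NP-hard. Under the Small-Set Expansion Hypothesis, so is approximating it within any constant.

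## I. Introduction

Gossip algorithms bring a network to agreement through random pairwise averaging [2]. Faults, attacks and mistrust can reverse the effect of a link, and this has led to a large literature on signed networks [3], [4]. A basic question is which sets of reversed links a network can withstand.

Shi, Proutiere, Johansson and Johansson [1] studied gossip with fixed attractive and repulsive links. For symmetric networks they showed that convergence in expectation turns into divergence at a threshold value of the repulsive gain. On large complete graphs with independently chosen repulsive links, their criterion is a head count: the repulsive fraction must be below $\alpha/(\alpha+\beta)$. They closed by asking how the repulsive graph should be chosen to do the most damage. The dependence of the threshold on the network size is described as challenging in [5].

For one given repulsive graph, the threshold is an eigenvalue, with exact descriptions through effective resistances [6], [7]. These descriptions give no efficient way to search over repulsive graphs. Choosing $k$ links is an instance of sparse principal component analysis. The general algorithm of Chan, Papailiopoulos and Rubinstein [8] gives the ratio $\min\{\sqrt k,|\mathcal E|^{1/3}\}$, where $\mathcal E$ is the link set. A logarithmic ratio is known for the spectral profile of a graph [9], which is close to the special case where all vulnerable links meet at one node. We know of no earlier polylogarithmic ratio for general networks.

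In this paper we show that, up to a logarithmic factor, a head count works on every connected symmetric network with constant gains. The links only have to be counted with $n$ suitable systems of weights. The contributions are as follows.

- For every connected weighted graph, we construct $n$ linear functionals whose maximum approximates within $2\ln n$ the largest generalized eigenvalue of *every* other graph Laplacian relative to the given one. For a fixed connected attractive graph, they locate the threshold $\beta_\star$ of all bidirectional repulsive graphs within that factor.
- We find in polynomial time $k$ links whose reversal minimizes $\alpha+\beta_\star$ within a factor $(2+\varepsilon)\ln n$. The budget may be replaced by any constraint that allows efficient linear optimization. We also give a bicriteria algorithm for choosing links to protect.
- We show that polynomially many linear tests cannot improve the worst-case factor by more than $O(\log\log n)$. Under the Small-Set Expansion Hypothesis, a constant approximation of the maximum damage is NP-hard.

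The first result is a spectral counterpart of Räcke's theorem [10], which approximates the congestion of all demand graphs by fixed linear functionals. Our method comes from the localization of electrical flows, proved by Schild, Rao and Srivastava [11] and sharpened to the optimal order by Gurel-Gurevich, Nachmias and Sachdeva [12]. As we recall the argument of [12], it expands the inverse Laplacian in a heat kernel with an adjustable reference measure and controls that kernel by entropy. Lemma 2 borrows this idea. Multiplicative weights [14] were used in [13] to turn localization into a worst-case guarantee for routing. The new steps here are to extract the Rayleigh quotients of an arbitrary second graph from the expansion, and to choose the reference measures independently of that graph.

Section II fixes the model. Section III constructs the tests and derives convergence and divergence conditions. Section IV treats attack and protection, and Section V gives the lower bounds. Section VI concludes.

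## II. Problem Definition

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge3$. For each unordered pair $e=\{i,j\}$ of distinct nodes, fix an orientation and define $b_e\in\mathbb R^n$ by $b_e^Tx=x_i-x_j$. A *weighting* is a nonnegative vector $h$ indexed by all pairs. Its Laplacian is $L_h=\sum_eh_eb_eb_e^T$. We write $\langle w,h\rangle=\sum_ew_eh_e$, and $L^+$ for the pseudoinverse of $L$. Square roots and logarithms of vectors are taken entrywise.

### A. Node Pair Selection

Let $P=[p_{ij}]$ be symmetric and stochastic. In each slot $t$, independently of the past, a uniformly random node $i$ selects node $j$ with probability $p_{ij}$. Nothing happens if $j=i$.

Put $p_e=p_{ij}$ for $e=\{i,j\}$. The pairs with $p_e>0$ form the link set $\mathcal E$, and $(\mathcal V,\mathcal E)$ is assumed connected. We write $L=L_p$, so that $\|L\|\le2$. Every connected weighted graph arises in this way after its weights are rescaled. In algorithmic statements $P$ is rational.

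### B. Attractive and Repulsive Graphs

A set $F\subseteq\mathcal E$ of links is repulsive in both directions, and the other links are attractive. When $i$ selects $j$, only $i$ moves:
$$x_i(t+1)=(1-a)x_i(t)+a\,x_j(t).$$
Here $a=\alpha\in(0,1]$ on attractive links and $a=-\beta\le0$ on repulsive links. Let $p_F$ be the weighting equal to $p$ on $F$ and to zero elsewhere, and put $L_F=L_{p_F}$. The expected update matrix is
$$\bar W=I-\frac\alpha nL+\frac{\alpha+\beta}nL_F .$$

### C. Problem of Interest

Let $y(t)$ be the projection of $x(t)$ onto $\mathbf 1^\perp$. *Global convergence* in expectation, in mean square, or almost surely means that, for every initial value, $\mathbf Ey(t)\to0$, $\mathbf E|y(t)|^2\to0$, or $y(t)\to0$ almost surely. *Divergence* in expectation or in mean square means that $|\mathbf Ey(t)|$ or $\mathbf E|y(t)|^2$ is unbounded. These notions agree with those of [1].

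**Definition 1 (Damage).** For a weighting $h$, let
$$\theta(h)=\max_{x\notin\mathbb R\mathbf 1}\frac{x^TL_hx}{x^TLx}.$$
The damage of $F$ is $\theta(F)=\theta(p_F)\in[0,1]$.

The matrix $\bar W$ is symmetric, positive definite, and fixes $\mathbf 1$. Hence global convergence in expectation holds exactly when $\theta(F)<\alpha/(\alpha+\beta)$. If $\theta(F)>\alpha/(\alpha+\beta)$, almost all initial values diverge in expectation. For $F\ne\emptyset$, the threshold of [1] therefore satisfies
$$\alpha+\beta_\star(F)=\alpha/\theta(F).\tag{1}$$
The *maximum damage problem* is to maximize $\theta(F)$ over a family of admissible sets.

**Definition 2 (Linear Test).** A weighting $w$ is a linear test if $\langle w,h\rangle\le\theta(h)$ for every weighting $h$.

For example, each nonconstant $x$ gives the test $w_e=(b_e^Tx)^2/x^TLx$, and $\theta$ is the maximum of this continuum of tests. We ask how well a short list can do.

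## III. Convergence vs. Divergence by Linear Tests

### A. General Conditions

The main result is the following.

**Theorem 1.** *For every connected weighted graph on $n\ge3$ nodes there are linear tests $w^1,\dots,w^n$ such that, for every weighting $h$,*
$$\max_u\langle w^u,h\rangle\ \le\ \theta(h)\ \le\ 2\ln n\cdot\max_u\langle w^u,h\rangle .\tag{2}$$
*For rational weights and $\varepsilon>0$, tests satisfying (2) with $2+\varepsilon$ in place of $2$ can be computed deterministically in time polynomial in the input length and $1/\varepsilon$.*

The weighting $h$ need not be supported on $\mathcal E$, and the factor does not depend on the range of the weights. Define
$$q_u(F)=\sum_{e\in F}p_ew^u_e,\qquad Q(F)=\max_uq_u(F).$$
Each $q_u$ is a measure on the links with total mass at most $\theta(\mathcal E)=1$. It depends on neither $F$ nor the gains.

**Proposition 1.** *Let the tests satisfy (2).*

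*(i) If $Q(F)>\frac{\alpha}{\alpha+\beta}$, almost all initial values diverge in expectation and in mean square.*

*(ii) If $2\ln n\cdot Q(F)<\frac{\alpha}{\alpha+\beta}$, global convergence holds in expectation.*

*(iii) If $\alpha<1$ and $2\ln n\cdot Q(F)<\frac{\alpha(1-\alpha)}{\alpha(1-\alpha)+\beta(1+\beta)}$, global convergence holds in mean square and almost surely.*

*(iv) Suppose instead that the tests are built for a fixed connected attractive graph. For every added repulsive graph with weighting $h\neq0$,*
$$\frac{\alpha}{2\ln n\cdot\max_u\langle w^u,h\rangle}\le\beta_\star\le\frac{\alpha}{\max_u\langle w^u,h\rangle}.$$

*Proof.* Parts (i) and (ii) follow from (2), Section II-C and Jensen's inequality.

For (iii), an update of $i$ from $j$ changes $|y|^2$ by
$$2a(y_j-y_i)y_i+a^2(1-1/n)(y_i-y_j)^2 .$$
The two directions of a link are equally likely. Summing over them gives
$$\mathbf E\big[|y(t+1)|^2\,\big|\,y(t)=y\big]\le|y|^2-\frac2n\Big[\alpha(1-\alpha)-\big(\alpha(1-\alpha)+\beta(1+\beta)\big)\theta(F)\Big]y^TLy .$$
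The bracket is positive by (2), and $L$ is positive definite on $\mathbf 1^\perp$. So $\mathbf E|y(t)|^2$ decays geometrically, and $\sum_t|y(t)|^2$ is finite almost surely.

In (iv), $\bar W=I-\frac\alpha nL_{\rm att}+\frac\beta nL_h$, where $L_{\rm att}$ is the attractive Laplacian. Thus $\beta_\star=\alpha/\theta(h)$ with $\theta$ taken relative to $L_{\rm att}$, and (2) applies. $\square$

### B. Construction of the Tests

The tests are built from square roots of heat kernels. We use implicit time steps, so that all kernels can be computed exactly. Fix an integer $s\ge10$ and put
$$\delta=\frac1s,\qquad \gamma=\frac2{1-5\delta},\qquad\lambda_-=\frac{\min_{e\in\mathcal E}p_e}{n^2},\qquad\lambda_+=\frac{2n}\delta .$$
The steps $\tau_1,\dots,\tau_J$ come in consecutive blocks $i=0,\dots,\lceil\log_2(s\lambda_+/\lambda_-)\rceil$. Block $i$ consists of $s$ steps of length $2^i/(s\lambda_+)$. Let
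$$\rho_\ell(\lambda)=\prod_{j\le\ell}(1+\tau_j\lambda)^{-1}.$$

**Lemma 1.** *For $\lambda\in[\lambda_-,\lambda_+]$ we have $1/\lambda\le\gamma\sum_{\ell=1}^J\tau_\ell\,\rho_\ell(\lambda)^2$.*

This is a discrete form of $1/\lambda=2\int_0^\infty e^{-2\lambda t}dt$. Its proof is in the Appendix.

Let $m$ be a probability vector on $\mathcal V$ with all $m_u\ge\delta/n$, and let $M=\operatorname{diag}(m)$. For a source $z\in\mathcal V$, let $f_0^z$ equal $1/m_z$ at $z$ and zero elsewhere. Define
$$(M+\tau_\ell L)f^z_\ell=Mf^z_{\ell-1},\qquad \ell=1,\dots,J.\tag{3}$$
The matrix $M+\tau_\ell L$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise positive, so $f_\ell^z>0$ for $\ell\ge1$. Since $\mathbf 1^TL=0$, we also have $m^Tf^z_\ell=1$.

For each node $u$, define a weighting $\psi^u(m)$ and its *load* $\kappa_u(m)$ by
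$$\psi^u_e(m)=4\gamma\sum_{\ell=1}^J\tau_\ell\sum_zm_z\,f^z_\ell(u)\Big(b_e^T\sqrt{f^z_\ell}\Big)^2,\qquad\kappa_u(m)=\langle\psi^u(m),p\rangle .\tag{4}$$

**Lemma 2.** *The following hold.*

*(i) $\langle\psi^u(m),h\rangle\le\kappa_u(m)\,\theta(h)$ for all $u$ and $h$.*

*(ii) $\sum_um_u\kappa_u(m)\le\gamma\ln n$.*

*(iii) For every $h$ there is a probability vector $\mu$, not depending on $m$, such that $\theta(h)\le\sum_u\mu_u\langle\psi^u(m),h\rangle$.*

*Proof.* (i) Apply $x^TL_hx\le\theta(h)\,x^TLx$ to each $x=\sqrt{f^z_\ell}$ and sum with the coefficients in (4).

(ii) Put $\operatorname{Ent}(f)=\sum_um_uf(u)\ln f(u)$. Fix $z$ and omit it from the notation. Then $\operatorname{Ent}(f_0)=\ln(1/m_z)$, and $\operatorname{Ent}(f_J)\ge0$ by Jensen's inequality. Convexity and (3) give
$$\begin{aligned}\operatorname{Ent}(f_{\ell-1})-\operatorname{Ent}(f_\ell)&\ge(\mathbf 1+\ln f_\ell)^TM(f_{\ell-1}-f_\ell)\\&=\tau_\ell(\ln f_\ell)^TLf_\ell\ \ge\ 4\tau_\ell\sqrt{f_\ell}^{\,T}L\sqrt{f_\ell}.\end{aligned}$$
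The last step applies $(c-c')(\ln c-\ln c')\ge4(\sqrt c-\sqrt{c'})^2$ on each link. Summing over $\ell$ and using $m^Tf_\ell^z=1$, we obtain
$$\sum_um_u\kappa_u(m)=\gamma\sum_zm_z\sum_\ell4\tau_\ell\sqrt{f^z_\ell}^{\,T}L\sqrt{f^z_\ell}\le\gamma\sum_zm_z\ln\frac1{m_z}\le\gamma\ln n .$$

(iii) The number $\theta(h)$ is the largest eigenvalue of $(L^+)^{1/2}L_h(L^+)^{1/2}$. It is therefore also the largest eigenvalue of the Gram matrix
$$\big[\sqrt{h_eh_{e'}}\;b_e^TL^+b_{e'}\big]_{e,e'} .\tag{5}$$
Take a corresponding unit eigenvector $\zeta$ and set
$$g=\sum_e\zeta_e\sqrt{h_e}\,b_e,\qquad\mu_u=\frac12\sum_{e\ni u}\zeta_e^2 .$$
Then $g\perp\mathbf 1$ and $\theta(h)=g^TL^+g$. The vector $\mu$ is a probability vector that does not depend on $m$.

Let $S=M^{-1/2}LM^{-1/2}$. Its nonzero eigenvalues are those of $L^{1/2}M^{-1}L^{1/2}$, which lies between $L$ and $(n/\delta)L$ in the semidefinite order. A unit vector orthogonal to $\mathbf 1$ has two entries differing by at least $n^{-1/2}$. Cauchy–Schwarz along a path between them shows that the nonzero eigenvalues of $L$ are at least $\lambda_-$. Hence those of $S$ lie in $[\lambda_-,\lambda_+]$.

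The vector $\tilde g=M^{-1/2}g$ is orthogonal to $\ker S$. Moreover $g^TL^+g=\tilde g^TS^+\tilde g$, because both sides equal $\max_x(2g^Tx-x^TLx)$. By (3), the matrix with columns $f^z_\ell$ is $M^{-1/2}\rho_\ell(S)M^{-1/2}$. Lemma 1 now gives
$$\theta(h)\le\gamma\sum_\ell\tau_\ell\,\tilde g^T\rho_\ell(S)^2\tilde g=\gamma\sum_\ell\tau_\ell\sum_zm_z\,(g^Tf^z_\ell)^2 .\tag{6}$$

For any positive vector $f$, Cauchy–Schwarz yields
$$\begin{aligned}(g^Tf)^2&=\Big(\sum_{e=\{i,j\}}\sqrt{h_e}\,\big(b_e^T\sqrt f\big)\cdot\zeta_e\big(\sqrt{f(i)}+\sqrt{f(j)}\big)\Big)^2\\&\le\sqrt f^{\,T}L_h\sqrt f\;\cdot\sum_{e=\{i,j\}}2\zeta_e^2\big(f(i)+f(j)\big)\\&=4\sqrt f^{\,T}L_h\sqrt f\;\sum_u\mu_uf(u).\end{aligned}$$
Substituting this into (6) proves (iii). $\square$

Part (ii) controls only an average of the loads. Since $\mu$ does not depend on $m$, part (iii) survives averaging over several reference measures. We use this freedom to make every load small.

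*Proof of Theorem 1.* Put $\eta=\delta^2/(4n^2)$ and $T=4n^2s^3$, so that $\eta T=1/\delta$. Start with $\omega_u=1$ for all $u$. In each round $r=1,\dots,T$, do the following.

1. Set $\nu_u=\omega_u/\sum_v\omega_v$ and $m^r_u=(1-\delta)\nu_u+\delta/n$.
2. Find integer multiples $\tilde\kappa_u$ of $\delta$ with $\kappa_u(m^r)\le\tilde\kappa_u\le\kappa_u(m^r)+2\delta$.
3. Replace $\omega_u$ by $\omega_u(1+\eta\tilde\kappa_u)$.

By Lemma 2(ii) and $\gamma\le4$,
$$\sum_u\nu_u\tilde\kappa_u\le\Lambda:=\frac{\gamma\ln n}{1-\delta}+2\delta,\qquad\tilde\kappa_u\le\frac{4n\ln n}\delta+2\delta\le\frac{4n^2}\delta .$$
The first bound shows that the final total weight is at most $ne^{\eta T\Lambda}$. The second gives $\eta\tilde\kappa_u\le\delta$, and hence $\ln(1+\eta\tilde\kappa_u)\ge(1-\delta)\eta\tilde\kappa_u$. Comparing each final weight with the total gives, for every $u$,
$$\frac1T\sum_r\kappa_u(m^r)\le D:=\frac{\Lambda+\delta\ln n}{1-\delta}=(2+O(\delta))\ln n,$$
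with an absolute implied constant.

Define
$$w^u=\frac1{DT}\sum_r\psi^u(m^r).$$
By Lemma 2(i), each $w^u$ is a linear test. Averaging Lemma 2(iii) over the rounds gives
$$\theta(h)\le D\sum_u\mu_u\langle w^u,h\rangle\le D\max_u\langle w^u,h\rangle .$$
Every test satisfies $0\le w_e\le b_e^TL^+b_e$. We may therefore let $s\to\infty$ along a subsequence on which the tests converge. This proves (2).

For the algorithm, take $s$ of order $1/\varepsilon$. Each $\omega_u$ is a product of at most $T$ rationals with $O(\log(ns))$ bits, so each $m^r$ has polynomial bit length. The number $J$ is polynomial. The kernels (3) are obtained from products of at most $J$ rational matrices of polynomial bit length, and can be computed exactly.

All terms in (4) are nonnegative. Each can be evaluated to any prescribed relative accuracy through the identity $(\sqrt c-\sqrt{c'})^2=(c-c')^2/(\sqrt c+\sqrt{c'})^2$. This suffices for step 2. Finally, round the entries of $w^u$ down with relative error at most $\delta$. They remain tests, and the factor remains $(2+O(\delta))\ln n$. $\square$

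### C. Examples: Simpler Tests

Two familiar families of tests lose polynomial factors.

First take the tests generated by indicator vectors of cuts. Let $L$ be a path with equal weights, and let $h$ be one link of the same weight joining its ends. Then $\theta(h)=n-1$, while every cut test has value at most $1$.

Next take the tests generated by the electrical potentials $L^+b_e$. Let $r=n-1$. Join a hub, by links of weight $\sigma=r^{-1/2}$, to every node of a complete graph on $r$ nodes with weights $1/r$. The hub links form a cut $F$, so $\theta(F)=1$. With the hub grounded, the Laplacian is $(1+\sigma)I-\mathbf 1\mathbf 1^T/r$. The potential of a pair inside the complete graph gives the value $\sigma/(1+\sigma)$. The potential $x$ of a hub link has $x^TL_Fx\le2\sigma$ and $x^TLx\ge1/4$. So all these tests have value at most $8/\sqrt{n-1}$.

## IV. Attack vs. Protection

In this section $D=(2+\varepsilon)\ln n$, and the measures $q_u$ come from the computed tests.

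Call a nonempty family $\mathcal F$ of link sets *tractable* if a member of maximum total weight can be found in polynomial time for any nonnegative rational link weights. Examples are the sets of at most $k$ links, the sets of at most $k$ links from a given vulnerable set, the matchings, and the forests.

**Theorem 2.** *For every connected symmetric network and every tractable family $\mathcal F$, a deterministic polynomial-time algorithm finds $\hat F\in\mathcal F$ and a number $\hat Q$ with*
$$\hat Q\le\theta(\hat F)\le\max_{F\in\mathcal F}\theta(F)\le D\,\hat Q .$$
*In particular, $\alpha+\beta_\star(\hat F)\le D\,(\alpha+\beta_\star(F))$ for every nonempty $F\in\mathcal F$.*

*Proof.* For each $u$, find $F_u\in\mathcal F$ maximizing $q_u$. Let $\hat Q=\max_uq_u(F_u)$, and let $\hat F$ be a set attaining this value. Then $\hat Q\le\theta(\hat F)$. For every $F\in\mathcal F$, Theorem 1 gives $\theta(F)\le D\max_uq_u(F)\le D\hat Q$. The last claim follows from (1). $\square$

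With a budget of $k$ links, the attacker simply compares the $k$ heaviest links of each $q_u$. By (5), this is a logarithmic approximation for sparse principal component analysis of the transfer-current matrix $[\sqrt{p_ep_{e'}}\,b_e^TL^+b_{e'}]$.

The number $D\hat Q$ also serves as a certificate. If it is below the bound in Proposition 1(iii), every admissible attack leaves convergence intact in all three senses.

The same measures tell a defender which links to secure. Say that $\Pi\subseteq\mathcal E$ is *$(k,\theta_0)$-protective* if $\theta(F)\le\theta_0$ for all $F\subseteq\mathcal E\setminus\Pi$ with $|F|\le k$.

**Proposition 2.** *Let $k\ge1$, let $\theta_0\in(0,1)$ be rational, and let $\Pi^*$ be a smallest $(k,\theta_0)$-protective set. One can find in polynomial time a $(k,3D\theta_0)$-protective set with at most $\lceil|\Pi^*|\ln(n/\theta_0)\rceil$ links.*

*Proof.* Put $v_u(e)=(q_u(\{e\})-\theta_0/k)_+$ and
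$$\Psi(\Pi)=\sum_u\Big(\sum_{e\notin\Pi}v_u(e)-\theta_0\Big)_+ .$$
Fewer than $k$ links outside $\Pi^*$ have $v_u(e)>0$, since $k$ of them would have damage above $\theta_0$. These links thus form an admissible attack, and their $q_u$-mass is at most $\theta_0$. Hence $\Psi(\Pi^*)=0$. Also $\Psi(\emptyset)\le n$.

Start from $\Pi=\emptyset$. While $\Psi(\Pi)>\theta_0$, add the link that decreases $\Psi$ most. The function $\Psi$ is nonincreasing, and by convexity of $(\cdot)_+$ the decrease caused by a link can only shrink as $\Pi$ grows. Since $\Psi(\Pi\cup\Pi^*)=0$, some link of $\Pi^*$ decreases $\Psi$ by at least $\Psi(\Pi)/|\Pi^*|$. The procedure therefore stops within the stated number of steps.

At that point, every $F\subseteq\mathcal E\setminus\Pi$ with $|F|\le k$ satisfies
$$q_u(F)\le\theta_0+\sum_{e\notin\Pi}v_u(e)\le3\theta_0$$
for all $u$. Theorem 1 completes the proof. $\square$

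## V. Logarithmic vs. Constant Loss

The first lower bound applies to all linear tests, however they are found.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $N\ge n\ge16$ there is a connected network on $n$ nodes such that, for any linear tests $w^1,\dots,w^N$, some nonempty $F\subseteq\mathcal E$ satisfies*
$$\theta(F)\ge c\,\frac{\ln n}{\ln\ln N}\,\max_a\langle w^a,p_F\rangle .$$

Thus polynomially many tests lose $\Omega(\log n/\log\log n)$ in the worst case, and a constant factor requires $\exp(n^{\Omega(1)})$ tests.

*Proof.* Let $B=\lceil24\ln N\rceil+1$, and let $H$ be the largest integer with $2(16B)^H\le n$. Then $(H+1)/7\ge c\ln n/\ln\ln N$ for an absolute $c>0$. Since $\max\{1,H/6\}\ge(H+1)/7$ and the ratio $1$ holds for any test, it suffices to obtain the ratio $H/6$ when $H\ge2$. A common rescaling of the link weights does not affect the claim.

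*The network.* Take a tree of depth $H$ with root $o$. Each internal node has $16B$ children, arranged in $B$ groups of $16$. The link from a node of depth $j$ to its parent has weight $B^{-j}$. Join each leaf to $o$ by a link of weight $\sigma$. Choose $\sigma>0$ so small that the Laplacian of these added links is dominated by that of the tree. Attach further pendant nodes to $o$ to reach $n$ nodes. They play no role below.

*The attack.* Independently, each internal node $v$ picks one uniformly random child from each group. Call the picked set $C(v)$. Put $S_0=\{o\}$ and $S_{j+1}=\bigcup_{v\in S_j}C(v)$, so that $|S_j|=B^j$. Let $F$ consist of the links from $o$ to $S_H$.

Let $x_v$ be the depth of the deepest ancestor of $v$, including $v$ itself, that lies in $\bigcup_jS_j$. The tree links contribute exactly $H$ to $x^TLx$, so $x^TLx\le2H$. Also $x^TL_Fx=\sigma B^HH^2$. For every outcome, therefore,
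$$\theta(F)\ge\sigma B^HH/2 .\tag{7}$$

*The form of a test.* We have $\theta(h)=\max_X\sum_eh_e\,b_e^TXb_e$, where $X$ ranges over the compact convex set
$$\{X\succeq0:\ X\mathbf 1=0,\ \operatorname{tr}(LX)\le1\}.$$
Fix a test $w$. The minimax theorem, with $h$ ranging over probability vectors, gives one such $X$ with $w_e\le b_e^TXb_e$ for all $e$.

The numbers $(b_e^TXb_e)^{1/2}$ form a pseudometric on the nodes. Let $g(v)$ be the distance from $v$ to its parent. Write $|v|$ for the depth of $v$, and $v_j$ for its ancestor at depth $j$. With $E_j=B^{-j}\sum_{|v|=j}g(v)^2$, we have
$$\sum_{j=1}^HE_j\le1,\qquad\langle w,p_F\rangle\le\sigma\sum_{v\in S_H}\Big(\sum_{j=1}^Hg(v_j)\Big)^2 .\tag{8}$$

*The value of a test.* For $1\le l\le H$, define $A_l(v)=g(v)$ if $|v|=l$, and $A_l(v)=\sum_{v'\in C(v)}A_l(v')$ if $|v|<l$. For $|v|<l$, let $Z^2$ be the sum of $A_l(v')^2$ over all children $v'$ of $v$.

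Condition on the choices made strictly below $v$. Then $A_l(v)$ is a sum of $B$ independent variables whose squared ranges sum to at most $Z^2$. Its mean is at most $\sqrt{16B}\,Z/16=\sqrt B\,Z/4$. By Hoeffding's inequality,
$$A_l(v)^2\le\frac B4\sum_{v'\text{ child of }v}A_l(v')^2\tag{9}$$
fails with probability at most $e^{-B/8}<N^{-3}$. There are at most $NnH\le N^3$ choices of a test, $v$ and $l$. We can therefore fix an outcome in which (9) always holds.

For $1\le j\le l$, iterating (9) gives $\sum_{|v|=j}A_l(v)^2\le(B/4)^{l-j}B^lE_l$. By Cauchy–Schwarz,
$$\sum_{v\in S_H}g(v_j)g(v_l)=B^{H-l}\sum_{v\in S_j}g(v)A_l(v)\le B^H\,2^{-(l-j)}\sqrt{E_jE_l}.$$
The symmetric matrix $[2^{-|j-l|}]$ has row sums at most $3$. Hence (8) gives $\langle w,p_F\rangle\le3\sigma B^H$ for each of the $N$ tests. Comparison with (7) gives the ratio $H/6$. $\square$

The second lower bound concerns arbitrary algorithms. For a symmetric stochastic matrix $A$ of order $r$ and a nonempty index set $S$, put
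$$\Phi(S)=\frac1{|S|}\sum_{i\in S,\,j\notin S}A_{ij}.$$
We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer [15] in the formulation given in [8]. It asserts that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.

- *Yes:* some $S$ with $|S|=\delta r$ has $\Phi(S)\le\eta$.
- *No:* every nonempty $S$ with $|S|\le2\delta r$ has $\Phi(S)\ge1-\eta$.

**Theorem 4.** *Given $P$ and $k$, it is NP-hard to decide whether $\max_{|F|\le k}\theta(F)$ reaches a given rational value. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate this maximum within any constant factor.*

The corresponding statement for general positive semidefinite matrices is in [8]. Theorem 4 shows that the hardness persists for matrices that come from networks. Its proof is in the Appendix.

## VI. Conclusions

On a connected symmetric network with constant gains, $n$ weighted counts determine the damage of every bidirectional repulsive graph within a factor $2\ln n$. This reduces the maximum damage problem to linear optimization at a logarithmic loss. The worst-case loss is optimal up to $O(\log\log n)$ among polynomially many linear tests.

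Several questions remain. We have not closed the $\log\log n$ gap. When existing links are reversed, Theorem 2 approximates $\alpha+\beta_\star$, and it gives no logarithmic ratio for $\beta_\star$ itself when $\beta_\star$ is much smaller than $\alpha$. Our divergence guarantees hold in expectation and in mean square. Attacks aimed at almost sure divergence, and attacks on single directions of links, are not covered.

## Appendix

*Proof of Lemma 1.* Write $\rho_\ell=\rho_\ell(\lambda)$, with $\rho_0=1$. Summing the identity
$$\rho_{\ell-1}^2-\rho_\ell^2=(2\tau_\ell\lambda+\tau_\ell^2\lambda^2)\rho_\ell^2\tag{10}$$
gives
$$2\lambda\sum_\ell\tau_\ell\rho_\ell^2=1-\rho_J^2-\sum_\ell\tau_\ell^2\lambda^2\rho_\ell^2 .\tag{11}$$
Put $\xi_i=2^i\lambda/\lambda_+$. Block $i$ multiplies $\rho$ by $(1+\xi_i/s)^{-s}\le(1+\xi_i)^{-1}$. The last block has $\xi_i\ge s$, so $\rho_J^2\le1/s$.

At the start of block $i$ we have $\rho^2\le\min\{1,4/\xi_i^2\}$. For $i=0$ this holds because $\xi_0\le1$, and for $i\ge1$ it follows from the preceding block. By (10),
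$$\tau_\ell^2\lambda^2\rho_\ell^2\le\tfrac12\tau_\ell\lambda\,(\rho_{\ell-1}^2-\rho_\ell^2).$$
So block $i$ contributes at most $\min\{\xi_i,4/\xi_i\}/(2s)$ to the last sum in (11). Since the $\xi_i$ double, these minima sum to at most $8$. The right side of (11) is therefore at least $1-5/s=2/\gamma$. $\square$

The next lemma lets us restrict an attack to a chosen set of links.

**Lemma 3.** *Let $U\subseteq\mathcal E$ and let $C\ge3$ be an integer. Replace each link $e\notin U$ by a complete graph on its two ends and $C-2$ new nodes, with all weights $2p_e/C$. The maximum damage of at most $k$ links in the new network lies in $[\theta_U,\theta_U+2k/C]$, where $\theta_U$ is the maximum damage of at most $k$ links of $U$ in the old network.*

*Proof.* Fix the values $x_i,x_j$ at any two nodes of one complete graph. Its energy is smallest when all its other nodes take the midpoint value, and it then equals $p_e(x_i-x_j)^2$. Applied to the ends of $e$, this shows that the damage of each subset of $U$ is unchanged. Applied to the ends of any new link, it shows that this link has damage at most $2/C$. The claim follows from $\theta(F\cup F')\le\theta(F)+\theta(F')$. $\square$

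*Proof of Theorem 4.* Take a symmetric stochastic matrix $A$ and a number $\eta>0$. Form the graph with link weights $A_{ij}$, and join a new node $o$ to every node with weight $\eta$. Let $U$ be the set of links at $o$, and identify its subsets with node sets $S$. Put $\Delta=I-A$. Setting $x_o=0$ gives
$$\theta(S)=\max_{x\ne0}\frac{\eta|x_S|^2}{\eta|x|^2+x^T\Delta x}=\lambda_{\max}\Big(\big[(I+\Delta/\eta)^{-1}\big]_{S,S}\Big).\tag{12}$$

*Exact hardness.* Deciding whether a $d$-regular graph has a clique of size $k\ge2$ is NP-hard. This follows by complementation from the independent set problem on cubic graphs [16]. Let $dA$ be the adjacency matrix and let $\eta=8dk$. Since $0\preceq\Delta\preceq2I$, equation (12) gives
$$0\le\theta(S)-\Big(1-\frac1\eta+\frac{\lambda_{\max}(A_{S,S})}\eta\Big)\le\frac4{\eta^2}.$$

A $k$-clique has $d\lambda_{\max}(A_{S,S})=k-1$. For any other set of at most $k$ nodes, pad its adjacency matrix with zeros to order $k$. The resulting matrix has trace zero, and its squared eigenvalues sum to at most $k(k-1)-2$. By Cauchy–Schwarz, its largest eigenvalue $\lambda$ satisfies
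$$\lambda^2\le(1-1/k)\big(k(k-1)-2\big)\le(k-1-1/k)^2 .$$
So the values of $\theta_U$ with and without a $k$-clique are separated by an explicit gap of length $1/(\eta dk)-4/\eta^2=4/\eta^2$. Lemma 3 with $C=k\eta^2$ preserves half of this gap.

*Approximation hardness.* Take a small-set expansion instance with rational $\eta<1/66$, and let $k=\delta r$. In the Yes case, the indicator of $S$ in (12) gives $\theta_U\ge1/2$.

In the No case, suppose that $\theta(S)\ge32\eta$ for some $S$ with $|S|\le k$. Taking absolute values and rescaling, we find $x\ge0$ with $|x_S|=1$ and $\eta|x|^2+x^T\Delta x\le1/32$. Put $f=(x-\frac1{2\sqrt k}\mathbf 1)_+$. Then
$$|f|\ge\frac12,\qquad f^T\Delta f\le\frac1{32}\le\frac{|f|^2}8,\qquad|\operatorname{supp}f|\le4k|x|^2\le\frac k{8\eta}.$$
The level-set form of Cheeger's inequality [17] states that every nonzero $f\ge0$ has a nonempty level set $R\subseteq\operatorname{supp}f$ with $\Phi(R)^2\le2f^T\Delta f/|f|^2$. Here it gives $\Phi(R)\le1/2$, so $|R|>2k$.

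Choose $R'\subset R$ uniformly among subsets of size $2k$. Any two given elements of $R$, equal or distinct, both lie in $R'$ with probability at least $2k^2/|R|^2$. Since $\sum_{i,j\in R}A_{ij}\ge|R|/2$,
$$\mathbf E\,[1-\Phi(R')]\ge\frac k{2|R|}\ge4\eta .$$
This contradicts the No case. Hence $\theta_U<32\eta$.

After Lemma 3 with $C=\lceil2k/\eta\rceil$, the maximum damage is at least $1/2$ in the Yes case and at most $33\eta$ in the No case. Since $\eta$ can be arbitrarily small, no constant factor is possible. $\square$
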